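# Limits of doubly robust likelihood modeling of longitudinal causal effects on binary outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variation independent parameterizations allow multiplicative structural nested mean models for a binary outcome to be fitted by unconstrained maximum likelihood. Unlike g-estimation, however, maximum likelihood can be inconsistent in a sequentially randomized trial when a nuisance model is wrong. We ask whether other nuisance parameters, possibly depending on the propensity scores, can remove this weakness. We consider $K+1\ge2$ binary treatments, binary time-varying covariates, and regular parametric models that contain a law with no treatment effect. Suppose that each history has its own log-linear blip model in the baseline covariates, and that these take $N$ values. We prove that a model whose maximum likelihood estimator is robust to nuisance misspecification has at least $2N(4^K-1)/3$ nuisance parameters. With a continuous baseline covariate no such model exists, even for two time points. For a Markov blip model with only $2K+1$ parameters, at least $2^{K-1}-1$ nuisance parameters are needed. We attain the first bound with a new variation independent parameterization. With correct propensity scores and standard regularity conditions, it also makes maximum likelihood consistent under the g-null hypothesis when all other nuisance models are misspecified.

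## 1 Introduction

Many biomedical studies assign treatment repeatedly in response to a patient's condition. For example, a trial may randomize a first treatment $A_0$, record an intermediate response $L_1$, randomize a second treatment $A_1$, and then record a binary outcome $Y$. Structural nested mean models (SNMMs; Robins, 1994) describe the effect of each treatment given the preceding history. When the randomization probabilities are known, g-estimation of an SNMM is consistent without a correct model for any other part of the distribution.

Likelihood inference requires nuisance models that are compatible with the SNMM. For a point exposure, Richardson et al. (2017) obtained these by pairing the relative risk with the odds product. Wang et al. (2023) introduced a generalized odds product and showed that it yields a variation independent parameterization of the multiplicative SNMM with any number of time points. Related constructions appear in Yin et al. (2022), Evans and Didelez (2024) and Zhao et al. (2026).

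The resulting maximum likelihood estimator (MLE) is attractive. In the application of Wang et al. (2023), likelihood estimation gave much shorter confidence intervals than doubly robust g-estimation. It lacks the protection of randomization, however. Those authors note that a wrong model for the generalized odds product biases their two-step likelihood estimator even under the g-null hypothesis of no treatment effect.

There are many variation independent nuisance parameters, so one may hope that another choice makes the MLE itself doubly robust. Robins and Ritov (1997) showed the limitations of methods that ignore the propensity scores, but a parameterization is free to use them. Putting them into outcome regressions does give double robustness for marginal means (Scharfstein et al., 1999; Bang and Robins, 2005). Certain misspecified regressions also give valid tests in single-stage trials (Rosenblum and van der Laan, 2009). More generally, Battey and Reid (2024) relate consistency of the MLE under nuisance misspecification to parameter orthogonality. Orthogonal parameters need not exist when the parameter of interest is a vector (Cox and Reid, 1987), but this does not rule out repairing a model by adding a few parameters. To our knowledge, no bound on the number required for an SNMM has been given.

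In this paper we determine that number for history-specific log-linear blips, the model used in the simulations of Wang et al. (2023). With $K+1\ge 2$ binary treatments and binary time-varying covariates, a regular robust model containing a g-null law needs $2(4^K-1)/3$ nuisance parameters *for each value of the baseline covariates*. No finite number suffices if a baseline covariate is continuous. We also prove an exponential lower bound for Markov blips with time-specific coefficients. The bounds apply to all regular parametric models, variation independent or not.

We then construct a variation independent parameterization that attains the first bound and explains it. The part of the distribution that a robust model must leave unrestricted is the law of the time-varying covariates among subjects with $Y=1$. All remaining nuisance parameters may be modeled incorrectly, provided that the propensity scores are correct. Under the g-null, even this covariate law may be modeled incorrectly.

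Section 2 sets up the problem and Section 3 states the lower bounds. Section 4 gives the parameterization, Section 5 studies its MLE, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

## 2 Framework and problem description

### 2.1 Structural nested mean models

We observe independent copies of $(L_0,A_0,L_1,A_1,\ldots,L_K,A_K,Y)$, where $K\ge1$. All variables are binary except $L_0$, which has compact Euclidean support $\mathcal X$. We assume sequential ignorability, and that the propensity scores lie in $(0,1)$ and are continuous in $L_0$.

Fix $L_0=x$ and suppress it. The possible histories form a tree with three types of node:

- *decision nodes* $u=(a_0,l_1,\ldots,a_{k-1},l_k)$ at stages $k=0,\ldots,K$, with root $\emptyset$;
- *covariate nodes* $v=(u,a)$, with $u$ at a stage $k<K$;
- *complete histories* $h=(u,a)$, with $u$ at stage $K$.

The number of covariate nodes is
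$$d=2(4^K-1)/3.$$
We write $w\preceq w'$ if $w$ is an initial segment of $w'$, and $w\prec w'$ if it is a proper one. The observed complete history is $H$, and conditioning on $w$ means conditioning on $w\preceq H$. For $u\prec H$, $A_u$ is the treatment received at $u$.

Let $\pi(a\mid u)$ be the propensity score, $\eta(l\mid v)$ the covariate transition probability, and $p(h)=P(Y=1\mid h)$. We abbreviate $\pi(1\mid u)$ to $\pi(u)$, and similarly for other transition probabilities. The pair $q=(p,\eta)$ ranges over an open unit cube $\mathcal Q$. Together with $\pi$, it determines the law $P_q$ of $(H,Y)$.

Define
$$m(h)=p(h),\qquad m(v)=\sum_l\eta(l\mid v)\,m(v,l),\qquad m(u)=m(u,0).\tag{1}$$
By the g-formula, $m(w)$ is the risk at $w$ if no further treatment is given. The multiplicative blips are
$$\theta(u)=m(u,1)/m(u,0),\qquad t(u)=\log\theta(u).$$
The g-null hypothesis is $t\equiv0$.

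We consider blip models $t(u;x)=\alpha^Tz(u,x)$, where $z$ is continuous and $\alpha^Tz\equiv0$ only for $\alpha=0$. Our two main cases are
$$\text{(history-specific)}\qquad t(u;x)=\alpha_{u0}+\alpha_{u1}^Tx,\tag{2}$$
$$\text{(Markov)}\qquad t(\emptyset;x)=\alpha_0,\qquad t(u;x)=\alpha_k+\alpha_k'\,l_k\quad\text{at stage }k\ge1.\tag{3}$$

### 2.2 Robust likelihood models

Wang et al. (2023) complete the blips with $2d+1$ nuisance parameters for each $x$: the ratios $m(v,1)/m(v,0)$, the probabilities $\eta(v)$, and the generalized odds product $\prod_h p(h)/\{1-p(h)\}$. We allow any completion.

A *working model* is a family $q(x;\omega)\in\mathcal Q$ whose log blips are $\alpha^Tz(u,x)$. Here $\omega=(\alpha,\beta)$ ranges over an open Euclidean set, and the family may depend on $\pi$. It is *regular* if its derivatives of all orders in $\omega$ are jointly continuous in $(x,\omega)$ and its Fisher information $I(\omega)$ is nonsingular.

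Fix $\omega_0$. Let the true law be given by a continuous function $q^*:\mathcal X\to\mathcal Q$ that satisfies the blip model with parameter $\alpha^*$. If $q^*$ is uniformly close to $q(\cdot\,;\omega_0)$, then the expected log likelihood is strictly concave on a fixed small ball about $\omega_0$. It has a unique maximizer $\omega(q^*)$ there, which is interior.

**Definition 1.** A regular working model is *robust at $\omega_0$* if the $\alpha$-component of $\omega(q^*)$ equals $\alpha^*$ for every such $q^*$ sufficiently close to $q(\cdot\,;\omega_0)$.

Under the usual compactness and identifiability conditions, $\omega(q^*)$ is the probability limit of the MLE (White, 1982). Robustness is then necessary for double robustness. It is a weak requirement, since the propensity scores are known and the misspecification is arbitrarily small.

## 3 Lower bounds for robust likelihood models

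### 3.1 History-specific blips

**Theorem 1.** *Consider a regular working model with blips (2) that is robust at some point with $\alpha=0$. If $\mathcal X$ contains at least $N$ points, then*
$$\dim\beta\ \ge\ Nd=\tfrac23N(4^K-1).$$
*In particular, no such model exists if $\mathcal X$ is infinite.*

The obstruction is longitudinal: for a point exposure, $d=0$ and the bound is empty. With $K=1$ and a uniform baseline covariate, as in one of the simulations of Wang et al. (2023), no choice of nuisance parameters and no regular parametric models for them make the MLE robust near the null.

The idea of the proof is as follows. Robustness forces the efficient scores for $\alpha$ to be tangent to the model. Suppose that we move along the efficient score for one blip, then along that for another, and then undo the two moves in the same order. The blips return to their initial values, but the covariate law among subjects with $Y=1$ does not. The model must contain this displacement, which to leading order is a Lie bracket. Iterated brackets multiply it by polynomials in $x$ of arbitrarily high degree, and so allow it to be made at each value of $x$ separately. This use of polynomials is borrowed from the control of ensembles (Li and Khaneja, 2006). The main work is to show that the iterated brackets continue to span all $d$ directions.

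### 3.2 Markov blips

Model (2) itself has exponentially many parameters. The next result shows that a parsimonious blip model does not remove the exponential growth.

**Theorem 2.** *A regular working model with the $2K+1$ blip parameters (3) that is robust at some point with $\alpha=0$ has*
$$\dim\beta\ \ge\ 2^{K-1}-1.$$
*This holds even without baseline covariates and when every treatment is assigned by a fair coin.*

In the same trial, g-estimation needs no nuisance parameters for consistency.

## 4 A parameterization that attains the first bound

### 4.1 The two time points case

Let $K=1$. We average the probability of $Y=0$ backwards in time, geometrically over treatments and arithmetically over covariates:
$$s(a_0,l_1)=\prod_{a_1}\{1-p(a_0,l_1,a_1)\}^{\pi(a_1\mid a_0,l_1)},\qquad s(a_0)=\sum_{l_1}\eta(l_1\mid a_0)s(a_0,l_1).$$
Our five nuisance parameters are
$$\sigma=\prod_{a_0}s(a_0)^{\pi(a_0\mid\emptyset)},\qquad \lambda(a_0)=\frac{\eta(1\mid a_0)s(a_0,1)}{s(a_0)},\qquad \kappa(a_0)=P(L_1=1\mid A_0=a_0,Y=1).$$
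The two values of $\kappa$ correspond to $d=2$ in Theorem 1.

### 4.2 The general case

Define
$$s(h)=1-p(h),\qquad s(u)=\prod_a s(u,a)^{\pi(a\mid u)},\qquad s(v)=\sum_l\eta(l\mid v)s(v,l),\tag{4}$$
and put
$$\kappa(l\mid v)=P_q\{(v,l)\preceq H\mid v,Y=1\},\qquad \lambda(l\mid v)=\frac{\eta(l\mid v)s(v,l)}{s(v)},\qquad \sigma=s(\emptyset).$$
We write $\nu=(\lambda,\sigma)$.

**Theorem 3.** *For any $\pi$ with values in $(0,1)$, the map $q\mapsto(t,\kappa,\nu)$ is a bijection from $\mathcal Q$ onto*
$$\mathbb R^{(4^{K+1}-1)/3}\times(0,1)^d\times(0,1)^{d+1}.$$
*The map and its inverse are real analytic, jointly with $\pi$. In particular, all the parameters are variation independent.*

The construction resembles the mixed parameterization of an exponential family (Barndorff-Nielsen, 1978). Modeling covariates given a transformed outcome also underlies the reparameterization of Robins and Wasserman (1997). The blips keep their causal meaning whether or not the $\pi$ used here is the true propensity score.

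## 5 Estimation

### 5.1 Maximum likelihood estimation

Write $P_{t,\kappa,\nu}$ for the law with the given parameters and propensity scores $\pi$. Robustness rests on the following lemma, in which KL is Kullback–Leibler divergence. Part (a) is a weighted analogue of the Pythagorean identity of Csiszár (1975).

**Lemma 1.** *Let $P^*=P_{t^*,\kappa^*,\nu^*}$, and let $(t,\kappa,\nu)$ be arbitrary.*

*(a) With $P^\circ=P_{t^*,\kappa^*,\nu}$,*
$$E^*\log\frac{P^\circ}{P_{t,\kappa,\nu}}=\frac{P^*(Y=1)}{P^\circ(Y=1)}\,\mathrm{KL}(P^\circ\,\|\,P_{t,\kappa,\nu}).$$

*(b) If $t^*\equiv0$, then $E^*\log(P_{0,\kappa,\nu}/P_{t,\kappa,\nu})\ge0$, with equality only if $t\equiv0$.*

Take any linear blip model, nuisance models $\kappa(x;\gamma)$ and $\nu(x;\delta)$, and fitted propensity scores $\pi(x;\widehat\epsilon)$. Theorem 3 converts these into values of $p$ and $\eta$. Let $(\widehat\alpha,\widehat\gamma,\widehat\delta)$ maximize the resulting likelihood for the covariates and the outcome.

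**Theorem 4.** *Suppose that the models are continuous in $x$ and their parameters, and that the parameters range over a product of compact sets. Suppose that the blip model is correct and $\widehat\epsilon\to\epsilon^\dagger$ in probability. Then $\widehat\alpha\to\alpha^*$ in probability under any one of the following conditions:*

1. *$\pi(\cdot\,;\epsilon^\dagger)$ is correct and the g-null holds;*
2. *$\pi(\cdot\,;\epsilon^\dagger)$ and the model for $\kappa$ are correct;*
3. *the models for $\kappa$ and $\nu$ are correct, when these parameters are defined using $\pi(\cdot\,;\epsilon^\dagger)$.*

Condition 1 holds in a sequentially randomized trial of an ineffective treatment, however poorly $\kappa$ and $\nu$ are modeled, and it allows continuous baseline covariates. Theorem 1 shows that for blips (2) and such covariates, this protection cannot be extended from the null to a neighborhood of it.

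### 5.2 Characterization of robust models

**Theorem 5.** *Suppose that $\mathcal X$ has $N$ points. A regular working model with blips (2) is robust at a point $\omega_0$ with $\alpha=0$ if and only if, near $\omega_0$, it has the following form: $\alpha$ and $\{\kappa(x)\}_{x\in\mathcal X}$ are unrestricted, and $\{\nu(x)\}_{x\in\mathcal X}$ lies in a fixed submanifold. Fixing $\nu$ gives a robust model with exactly $Nd$ nuisance parameters.*

Thus Theorem 1 is sharp. Moreover, in this setting every robust model is locally a model for $\nu$ alone, however it was originally parameterized.

## 6 Discussion

Variation independence makes nuisance models compatible with an SNMM. Our results show how much robustness can be gained in addition by choosing the nuisance parameters well. With correct propensity scores, $d+1$ of the $2d+1$ nuisance functions can be protected against misspecification, and under the g-null all of them can. For history-specific blips, protection near the null requires the other $d$ to be unrestricted. With a continuous baseline covariate, full robustness therefore calls for a method outside regular parametric maximum likelihood, such as g-estimation.

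Some condition on the blip model is needed for a lower bound. If $\alpha$ is scalar, an integral curve of its efficient score is a robust model with no nuisance parameters, because the functions $D_u$ of Lemma S1 have mean zero whenever the blips are correct. This is the idea of the universal least favorable submodels of van der Laan and Gruber (2016).

Several questions remain. We have not shown that Theorem 2 is sharp, and it does not cover blips whose coefficients are constant over time. The lower bounds concern the joint MLE, not two-step estimators, and they do not quantify the bias of a smaller model. Finally, our general method for evaluating the new likelihood solves a system whose size is exponential in $K$, and we have not studied finite-sample performance.

---

# Supplementary Material

We prove Theorem 3 first, because its coordinates are used in the lower bounds. Throughout,
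$$r(w)=P_q(Y=1\mid w),\qquad b(w)=\frac{m(w)}{r(w)},\qquad T_u=1\{u\prec H\}\{A_u-\pi(u)\},$$
and $T$ is the vector of the $T_u$. A positive law of $(H,Y)$ is of the form $P_q$ exactly when $ET=0$. Under such a law the $T_u$ are nonzero and mutually orthogonal, so they are linearly independent.

Let $\xi$ be the law of $H$ given $Y=1$, and write $\xi(w'\mid w)=P_q(w'\preceq H\mid w,Y=1)$.

## S1 Proof of Theorem 3

*Step 1: $(t,\kappa)$ parameterizes $\xi$.* The transition probabilities of $\xi$ are $\kappa$ at covariate nodes and
$$\tau(a\mid u)=\pi(a\mid u)\,r(u,a)/r(u)$$
at decision nodes. By (1),
$$b(h)=1,\qquad b(v)=\sum_l\kappa(l\mid v)b(v,l),\qquad b(u)=b(u,0)\frac{\tau(0\mid u)}{\pi(0\mid u)},$$
$$t(u)=\operatorname{logit}\tau(u)-\operatorname{logit}\pi(u)+\log\frac{b(u,1)}{b(u,0)}.$$
The last term involves $\tau$ only at later stages. Solving backwards from stage $K$ gives a bijection between $(t,\kappa)$ and positive laws $\xi$, analytic in both directions.

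The recursion also shows that if $t=0$ at all decision nodes $u\succeq w$, then $\tau=\pi$ at these nodes, and $b=1$ at $w$ and all later nodes.

*Step 2: the meaning of $\nu$.* Let $\zeta_\lambda$ be the law of $H$ with transition probabilities $\pi$ and $\lambda$. We claim that $q$ has parameters $(\lambda,\sigma)$ if and only if
$$P_q(h,0)=\sigma\,\zeta_\lambda(h)\exp\{c^TT(h)\}\quad\text{for all $h$ and some vector }c.\tag{S1}$$

Suppose that $q$ has these parameters, and put $c(u)=\log\{s(u,1)/s(u,0)\}$. Then
$$\frac{s(u,a)}{s(u)}=\exp[c(u)\{a-\pi(u)\}],\qquad \frac{s(v,l)}{s(v)}=\frac{\lambda(l\mid v)}{\eta(l\mid v)}.$$
Multiplying these ratios along $h$ gives (S1).

Conversely, assume (S1), and use the same ratios to define a function $\tilde s$ forwards from $\tilde s(\emptyset)=\sigma$. It satisfies both averaging relations in (4), and (S1) gives $\tilde s(h)=1-p(h)$. Hence $\tilde s=s$, which proves the claim.

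*Step 3: existence and uniqueness.* Fix $(\xi,\lambda,\sigma)$. A law with these parameters must satisfy (S1) and $P_q(h,1)=\mu\xi(h)$ for some $\mu>0$. Put
$$F(c)=\sigma E_{\zeta_\lambda}\exp(c^TT),\qquad \bar T=E_\xi T.$$
The remaining requirements, $ET=0$ and total mass one, are
$$\nabla F(c)=-\mu\bar T,\qquad \mu+F(c)=1.\tag{S2}$$

The Hessian of $F$ is positive definite. For $c\neq0$, the variable $c^TT$ is nonzero and has mean zero under $\zeta_\lambda$. By compactness of the unit sphere, its maximum is at least a constant times $|c|$, so $F$ grows faster than linearly. Thus $\nabla F$ is an analytic diffeomorphism of Euclidean space, and the first equation has a unique solution $c(\mu)$, with $c(0)=0$. For $\mu\ge0$,
$$\frac{d}{d\mu}\big[\mu+F\{c(\mu)\}\big]=1+\mu\,\bar T^T(\nabla^2F)^{-1}\bar T\ \ge1.$$
The expression in brackets equals $\sigma<1$ at $\mu=0$. Hence (S2) has exactly one solution with $\mu>0$, and
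$$\mu\le1-\sigma.\tag{S3}$$
Analyticity follows from the implicit function theorem. $\square$

Note that if $t\equiv0$, then $\bar T=0$, $c=0$ and $\mu=1-\sigma$.

## S2 Proofs of Lemma 1 and Theorem 4

*Proof of Lemma 1.* (a) The two laws share $\nu$. By (S1), their log ratio has the form $c^TT+Yg(H)$. Under both $P^*$ and $P^\circ$ we have $ET=0$, and $H$ given $Y=1$ has the same law $\xi^*$. The expectations of the log ratio under these laws are therefore $P^*(Y=1)E_{\xi^*}g$ and $P^\circ(Y=1)E_{\xi^*}g$. The second is the stated divergence.

(b) On $Y=0$ the log ratio is a linear combination of the $T_u$. Since $t^*\equiv0$, the true law of $H$ given $Y=0$ is $\zeta_{\lambda^*}$, so this part contributes zero. On $Y=1$ the factors $\kappa$ cancel, and $\xi^*$ has treatment probabilities $\pi$. With $\mu$ and $\tau$ belonging to $P_{t,\kappa,\nu}$, the expectation is
$$P^*(Y=1)\Big[\log\frac{1-\sigma}{\mu}+\sum_u\xi^*(u\mid\emptyset)\,\mathrm{KL}\{\pi(\cdot\mid u)\,\|\,\tau(\cdot\mid u)\}\Big].$$
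By (S3), every term is nonnegative. Equality requires $\tau=\pi$, which gives $t\equiv0$ by Step 1 of Section S1. $\square$

*Proof of Theorem 4.* The log likelihood of one observation is continuous on a compact set. The average log likelihood therefore converges in probability, uniformly in $(\alpha,\gamma,\delta)$, to its expectation at $\epsilon^\dagger$. It suffices to show that every maximizer of this expectation has $\alpha=\alpha^*$.

If $\alpha\ne\alpha^*$, the blips are wrong on a set of baseline values of positive probability. Under condition 1, replacing $\alpha$ by $0$ strictly increases the expectation, by Lemma 1(b). Under condition 2, replacing $(\alpha,\gamma)$ by the true values does so, by Lemma 1(a). Under condition 3 the model contains $q^*$, so by positivity every maximizer equals $q^*$ almost surely. $\square$

## S3 Efficient scores and their brackets

We identify a tangent vector $X$ of $\mathcal Q$ with its score $f=X\log P_q$, where $Xg$ denotes the derivative of $g$ along $X$. The scores are the functions of $(H,Y)$ orthogonal to $1$ and to every $T_u$.

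Call $X$ *efficient* if its score is orthogonal to the scores of all directions that keep $t$ fixed. Let $G_u$ be the unique efficient vector with $G_ut(u')=1\{u=u'\}$. This is an analytic vector field. The bracket of two fields is $[X,X']g=X(X'g)-X'(Xg)$.

On the event $w\preceq H$, define
$$U_w=Y\prod_{w\preceq u\prec H}\theta(u)^{-A_u}.$$
Backward induction using (1) gives
$$E(U_w\mid w)=m(w),\qquad E(U_u\mid u,a)=m(u),\qquad E(U_w\mid w,Y=1)=b(w).\tag{S4}$$
Let $D_u=T_u\{U_u-m(u)\}$. These are the g-estimating functions of Robins (1994). The first assertion below is standard, and we include a proof for completeness.

**Lemma S1.** *The efficient vectors are those with scores $f=\sum_uc(u)D_u$. Every efficient vector satisfies $X\nu=0$.*

*Proof.* By (S4), $E(D_u\mid u,a)=0$, and $E(D_u\mid u',a)$ does not depend on $a$ for $u'\succ u$. Also $D_uT_{u'}=0$ when $u$ and $u'$ are incomparable. Thus $D_u$ is a score.

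As a fixed function, $D_u$ has mean zero under every $P_q$ with the same blips. It is therefore efficient. On $Y=0$ it equals $-m(u)T_u$, so the $D_u$ are linearly independent. Their number is the dimension of the efficient space, so they span it.

Finally, differentiate the logarithm of (S1) along $X$. This shows that $X\log\sigma+X\log\zeta_\lambda$ lies in the span of the $T_u$. Under $\zeta_\lambda$, constants, scores for $\lambda$, and that span are mutually orthogonal. Hence $X\sigma=0$ and $X\lambda=0$. $\square$

On histories through a covariate node $v$, an efficient score takes the form
$$f=\text{constant}+W(v)U_v+\sum_{u\succ v}c(u)D_u,\tag{S5}$$
where, with $a_u$ denoting the treatments recorded in $v$,
$$W(v)=\sum_{u\prec v}c(u)\{a_u-\pi(u)\}\prod_{u\preceq u'\prec v}\theta(u')^{-a_{u'}}.$$
We have $X\operatorname{logit}\kappa(v)=E\{f\mid (v,1),Y=1\}-E\{f\mid (v,0),Y=1\}$. Moreover, (S4) gives $E(D_u\mid u,Y=1)=-m(u)\{\tau(u)-\pi(u)\}$. Therefore
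$$\begin{aligned}X\operatorname{logit}\kappa(v)={}&W(v)\{b(v,1)-b(v,0)\}\\&-\sum_{u\succ v}\{\xi(u\mid v,1)-\xi(u\mid v,0)\}\,c(u)\,m(u)\{\tau(u)-\pi(u)\}.\end{aligned}\tag{S6}$$

Let $\mathcal N_v$ be the submanifold on which $t(u)=0$ for all $u\succ v$. For a decision node $i$, define $C_i\in\mathbb R^d$ by
$$C_i(v)=\xi(i,1\mid v,1)-\xi(i,1\mid v,0)\ \text{ if }i\succ v,\qquad C_i(v)=0\ \text{ otherwise}.$$

**Lemma S2.** *The following hold at every point of $\mathcal N_v$.*

*(a) Every efficient $X$ satisfies $X\kappa(v)=0$ and $X\operatorname{logit}r(v)=W(v)$.*

*(b) Let $X$ be a linear combination, with constant coefficients, of fields $G_u$ with $u\not\succ v$. Then $c(u)=0$ for all $u\succ v$, and for every decision node $i$,*
$$[G_i,X]\operatorname{logit}\kappa(v)=-C_i(v)\,X\operatorname{logit}r(v).$$

*Proof.* (a) After $v$ we have $b=1$ and $\tau=\pi$, so (S6) vanishes. Also $U_v=U_u=Y$ and $r(u,0)=r(u,1)$ for $u\succ v$. Thus each such $D_u$ has mean zero given $v$ and $Y$. By (S5),
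$$X\operatorname{logit}r(v)=E(f\mid v,Y=1)-E(f\mid v,Y=0)=W(v).$$

(b) The field $X$ is tangent to $\mathcal N_v$, on which $\tau(u)=\pi(u)$ for $u\succ v$. For these $u$, (S5) gives
$$0=X\operatorname{logit}\tau(u)=E\{f\mid(u,1),Y=1\}-E\{f\mid(u,0),Y=1\}=c(u)\{1-m(u)\}.$$
Hence $c(u)=0$.

By (a), $G_i\operatorname{logit}\kappa(v)$ vanishes on $\mathcal N_v$, so its derivative along $X$ is zero. It remains to differentiate (S6) along $G_i$. If $i\not\succ v$, then $G_i$ is tangent to $\mathcal N_v$ and this derivative is zero too.

Let $i\succ v$. Each term of the sum in (S6) has two vanishing factors, $c(u)$ and $\tau(u)-\pi(u)$, and so has derivative zero. In the last identity of (S4), the integrand equals one on $\mathcal N_v$, so changes in $\xi$ do not contribute to the derivative. Hence
$$G_ib(w)=-\xi(i,1\mid w)\qquad\text{for }w=v,\ (v,0),\ (v,1).\tag{S7}$$
Since $b(v,1)=b(v,0)$, the derivative of (S6) is $-W(v)C_i(v)$. $\square$

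We will iterate brackets as follows. If $X$ and $B$ are tangent to a submanifold on which $X\kappa(v)=0$, then on that submanifold
$$[X,B]\operatorname{logit}\kappa(v)=X\{B\operatorname{logit}\kappa(v)\}.\tag{S8}$$
Every iterated bracket of the $G_u$ annihilates $t$ and $\nu$, and so is tangent to each $\mathcal N_v$.

The next lemma connects these fields to robustness. We write $G_u^x$ for the field defined by the propensity scores at $x$.

**Lemma S3.** *Suppose that a regular working model is robust at $\omega_0$. Near $\omega_0$ there are smooth vector fields $\widetilde X_j$, one for each coordinate of $\alpha$, with $\widetilde X_j\alpha_{j'}=1\{j=j'\}$. For every $x\in\mathcal X$, the map $\omega\mapsto q(x;\omega)$ carries $\widetilde X_j$ to $\sum_uz_j(u,x)G_u^x$.*

*Proof.* Fix $\omega$ near $\omega_0$. Let $S$ be the model's score and $I$ its information, and let $J$ be the matrix with $J^T\omega=\alpha$.

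Perturb $q(x;\omega)$ by adding $\varepsilon n(x)$ to the logits of $(\kappa,\nu)$ while keeping $t$ fixed, where $n$ is any continuous vector function. Let $f_n$ be the score of this perturbation. By the implicit function theorem, the maximizer of the expected log likelihood has derivative $I^{-1}E(Sf_n)$ at $\varepsilon=0$. Robustness gives
$$E(J^TI^{-1}S\,f_n)=0.$$
Since $n$ is arbitrary and all the functions involved are continuous in $x$, each component of $J^TI^{-1}S$ is efficient at every $x\in\mathcal X$.

Let the $\widetilde X_j$ be the columns of $I^{-1}J(J^TI^{-1}J)^{-1}$. Their scores are linear combinations of these components, and their $\alpha$-components form the identity matrix. The image of $\widetilde X_j$ is thus efficient and changes $t(u)$ at rate $z_j(u,x)$, which identifies it. $\square$

A smooth map that carries two fields to two others also carries their bracket to the corresponding bracket. Brackets of the $\widetilde X_j$ have zero $\alpha$-component. Consequently, **$\dim\beta$ is at least the dimension spanned by the images of their iterated brackets at $\omega_0$**, taken jointly over any finite set of baseline values.

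## S4 Proof of Theorem 1

*Step 1: a bracket between the two treatment arms.* Fix $x$. Let $v_0$ and $v_1$ be the nodes reached by $A_0=0$ and $A_0=1$. Work on $\mathcal N=\mathcal N_{v_0}\cap\mathcal N_{v_1}$, where only the root may have a nonzero log blip. Write $t_0=t(\emptyset)$, $\pi_0=\pi(\emptyset)$ and $r_a=r(v_a)$.

On $\mathcal N$ we have $m=r$ and $s=1-r$ at all nodes except the root. Thus
$$r_1=e^{t_0}r_0,\qquad(1-r_0)^{1-\pi_0}(1-r_1)^{\pi_0}=\sigma.\tag{S9}$$
For an efficient $X$, Lemma S2(a) gives
$$X\operatorname{logit}r_1=W(v_1)=c(\emptyset)(1-\pi_0)r_0/r_1,\qquad X\operatorname{logit}r_0=W(v_0)=-c(\emptyset)\pi_0.$$
Let $\rho=\log(r_1/r_0)$, so that $X\rho=(1-r_1)W(v_1)-(1-r_0)W(v_0)$. Eliminating $c(\emptyset)$ yields
$$W(v_1)=g_1\,X\rho,\qquad W(v_0)=-g_0\,X\rho,$$
where
$$g_1=\frac{(1-\pi_0)r_0}{\Delta},\qquad g_0=\frac{\pi_0r_1}{\Delta},\qquad\Delta=(1-\pi_0)r_0+\pi_0r_1-r_0r_1>0.$$

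Choose decision nodes $i\succ v_1$ and $j\succ v_0$. Put $\chi_i=\xi(i,1\mid v_1)>0$ and $\chi_j=\xi(j,1\mid v_0)>0$. The identity $\rho=t_0-\log b(v_1)+\log b(v_0)$ holds on all of $\mathcal Q$. By (S7), $G_i\rho=\chi_i$ and $G_j\rho=-\chi_j$ on $\mathcal N$.

For $X=G_j$, Lemma S2(b) shows that $c(u)=0$ after $v_1$. Hence $W(v)=W(v_1)=-g_1\chi_j$ for all $v\succeq v_1$. Similarly, for $X=G_i$ we have $W(v)=-g_0\chi_i$ for all $v\succeq v_0$. Applying Lemma S2(b) in each arm gives, on $\mathcal N$,
$$[G_i,G_j]\operatorname{logit}\kappa=g_1\chi_jC_i-g_0\chi_iC_j.$$

*Step 2: iteration.* Put $B_0^{ij}=[G_i,G_j]$ and $B_{n+1}^{ij}=[G_\emptyset,B_n^{ij}]$. By Lemmas S1 and S2(a), $G_\emptyset$ equals $\partial/\partial t_0$ on $\mathcal N$, in the coordinates of Theorem 3. On $\mathcal N$, the quantities $\chi_i,\chi_j,C_i,C_j$ depend only on $\kappa$ and $\pi$. Thus (S8) gives
$$B_n^{ij}\operatorname{logit}\kappa=g_1^{(n)}\chi_jC_i-g_0^{(n)}\chi_iC_j,\tag{S10}$$
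where the derivatives are in $t_0$ with $\sigma$ fixed.

*Step 3: arbitrarily long brackets span all $d$ directions.* We claim that for every $n_0$, the vectors $(g_1^{(n)}(0),g_0^{(n)}(0))$ with $n\ge n_0$ span $\mathbb R^2$. Otherwise, by analyticity, some nontrivial combination $k_1g_1+k_0g_0$ is a polynomial in $t_0$ on $\mathbb R$.

As $t_0\to\infty$, (S9) gives $r_0\to0$ and $r_1\to1-\sigma^{1/\pi_0}>0$. Hence $(g_1,g_0)\to(0,1)$. Similarly, $(g_1,g_0)\to(1,0)$ as $t_0\to-\infty$. The polynomial is therefore constant, with $k_0=k_1\ne0$, and so $g_0+g_1\equiv1$. But
$$g_0+g_1=1+r_0r_1/\Delta>1.$$
This proves the claim.

At a g-null law, the vectors (S10) with $n\ge n_0$ therefore span both $C_i$ and $C_j$. As $i$ and $j$ vary, we obtain $C_u$ for every nonroot decision node $u$. Now $C_{(v,1)}(v)=\pi(1\mid v,1)>0$, and $C_{(v,1)}(v')=0$ unless $v'\preceq v$. These $d$ vectors form a nonsingular triangular matrix, so they span $\mathbb R^d$.

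*Step 4: separation of baseline values.* Choose distinct $x_1,\ldots,x_N\in\mathcal X$. Under (2), Lemma S3 supplies fields with images $\varphi(x)G_u^x$, for every $u$ and every affine function $\varphi$. Their iterated brackets include fields with images
$$\varphi_1(x)\cdots\varphi_n(x)\,B_n^{ij,x}.$$
For $n\ge N-1$, we can make this product equal to one at any chosen $x_k$ and zero at the other $N-1$ points. By Step 3, the brackets span every change in $\kappa(x_k)$ that leaves the laws at the other points fixed. They therefore span $Nd$ dimensions, and $\dim\beta\ge Nd$. $\square$

## S5 Proof of Theorem 2

We first show that efficient scores can be followed to arbitrarily large blips.

**Lemma S4.** *Let $X$ be a linear combination of the $G_u$ with constant coefficients. Its integral curves exist for all time. Along a curve, every $1-p(h)$ and $\eta(l\mid v)$ is bounded below by a positive constant depending only on $\pi$ and the initial value of $\nu$.*

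*Proof.* By Lemma S1, $\nu$ is constant along the curve. The exponent in (S1) is at most $-\log\{\sigma\zeta_\lambda(h)\}$ and has mean zero under $\zeta_\lambda$. It is therefore also bounded below. This bounds each $P_q(h,0)$ below, and hence each of its factors.

Consider a bounded time interval on which the curve exists. There $t$ is bounded, and all constants below are uniform over the interval. Put $\mu_u=P_q(u\prec H,Y=1)$ and $\Gamma_{uu'}=E(D_uD_{u'})$. The $D_u$ are bounded and $E|D_u|=O(\mu_u)$ by (S4), so $\Gamma_{uu'}=O(\mu_u)$.

Let $f=\sum_uc(u)D_u$ be the score of $X$. Differentiating $ED_u=0$ and using $ET_u=0$ gives
$$(\Gamma c)_u=E(D_uf)=-E(T_u\,XU_u)=O(\mu_u).$$

For any vector $k$, put $\tilde k(u)=k(u)\prod_{u'\prec u}\theta(u')^{a_{u'}}$. Then $\sum_uk(u)D_u$ differs from $U_\emptyset\sum_u\tilde k(u)T_u$ by a function of $H$. Taking the conditional variance given $H$ and using the lower bound on $1-p$, we obtain
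$$k^T\Gamma k\ \ge\ c_1E\Big[U_\emptyset\Big\{\sum_u\tilde k(u)T_u\Big\}^2\Big]=c_1\sum_u\tilde k(u)^2E(U_\emptyset T_u^2)\ \ge\ c_2\sum_u\mu_uk(u)^2$$
for positive constants $c_1,c_2$. The cross terms vanish by (S4).

Thus the matrix $(\Gamma_{uu'}/\mu_u)$ has bounded entries and determinant bounded away from zero. By Cramer's rule, $c$ is bounded, and so is $f$. Each $\log P_q(h,y)$ then changes at a bounded rate. The curve stays in a compact subset of $\mathcal Q$ and can be continued. $\square$

*Proof of Theorem 2.* The statement is trivial for $K=1$, so let $K\ge2$. Fix $x$, and let $q_0=q(x;\omega_0)$ be the g-null law.

*Step 1: reduction to the risks before the last treatment.* Let $\mathcal V$ be the set of covariate nodes at which $L_K$ is drawn. Put
$$y=\{\operatorname{logit}r(v)\}_{v\in\mathcal V},\qquad Z=\sum_{v\in\mathcal V}G_{(v,1)},\qquad X_k=\sum_{u\text{ at stage }k}G_u\quad(k<K).$$
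By Lemma S3, $Z$ and $X_k$ are the images of the fields for $\alpha_K'$ and $\alpha_k$. On the submanifold where $t=0$ at stage $K$, Lemma S2(b) gives
$$[Z,X_k]\operatorname{logit}\kappa(v)=-\pi(1\mid v,1)\,X_ky(v),\qquad v\in\mathcal V.$$
Iterating with (S8) shows that $\dim\beta\ge\dim\Lambda$, where
$$\Lambda=\operatorname{span}\{X_{k_1}\cdots X_{k_n}y\,(q_0):\ n\ge1,\ 0\le k_1,\ldots,k_n<K\}.$$

*Step 2: passage to large blips.* For real $\alpha_0,\ldots,\alpha_{K-1}$, follow $\sum_k\alpha_kX_k$ from $q_0$ for unit time, and call the endpoint $q_\alpha$. This curve exists in $\mathcal Q$ by Lemma S4; it need not stay in the working model. Along it, $y$ is analytic in time, and all its derivatives of positive order at time zero lie in $\Lambda$. Hence $y(q_\alpha)-y(q_0)\in\Lambda$.

Take $\alpha_{K-1}=1$, and let $u$ be at stage $K-1$. At $q_0$ we have $y(u,1)-y(u,0)=0$. At $q_\alpha$ we have $r(u,a)=e^am(u)$, so
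$$y(u,1)-y(u,0)=1+\psi(u),\qquad\psi(u)=\log\frac{1-m(u)}{1-e\,m(u)}.$$
By Lemma S4, $1-e\,m(u)$ is bounded below. Thus $\psi(u)/m(u)$ lies between positive constants that do not depend on $\alpha$.

*Step 3: exponentially many independent vectors.* For $\bar a=(a_0,\ldots,a_{K-2})$, let $R_\alpha(\bar a)$ be the sum of $\psi(u)$ over the stage $K-1$ nodes with treatment sequence $\bar a$. By (1), the sum of $m(u)$ over these nodes, weighted by the products of their covariate transition probabilities, equals
$$m(\emptyset)\exp\Big(\sum_{k=0}^{K-2}\alpha_ka_k\Big).$$
The weights are bounded below by Lemma S4. Hence $R_\alpha(\bar a)$ lies between constant multiples of this expression, uniformly in $\alpha$.

For each $\bar a^*\in\{0,1\}^{K-1}$, choose $\alpha_k=M(2a_k^*-1)$ for $k\le K-2$. Then
$$R_\alpha(\bar a)/R_\alpha(\bar a^*)=O(e^{-M})\qquad\text{for }\bar a\ne\bar a^*.$$
For large $M$, these $2^{K-1}$ vectors $R_\alpha$ form a strictly diagonally dominant matrix, and so are linearly independent. By Step 2, each is the image of an element of $\Lambda$ under one fixed linear map, minus one fixed vector. Therefore $\dim\Lambda+1\ge2^{K-1}$. $\square$

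## S6 Proof of Theorem 5

Nonsingularity of the information implies that $\omega\mapsto\{\alpha,\kappa(\cdot),\nu(\cdot)\}$ is an immersion. The kernel of the derivative of $\omega\mapsto\nu(\cdot)$ therefore has dimension at most $\dim\alpha+Nd$.

Suppose that the model is robust at $\omega_0$. By Section S4, the fields $\widetilde X_j$ and a suitable choice of $Nd$ iterated brackets are linearly independent at $\omega_0$, and hence nearby. By Lemma S1, they all annihilate $\nu(\cdot)$. Thus the kernel has dimension exactly $\dim\alpha+Nd$ near $\omega_0$.

By the constant rank theorem, $\nu(\cdot)$ maps a neighborhood of $\omega_0$ onto a submanifold $\mathcal M$ of dimension $\dim\beta-Nd$. This neighborhood is then immersed in $\mathbb R^{\dim\alpha}\times(0,1)^{Nd}\times\mathcal M$, which has the same dimension. Its image is open in that product, which is the stated form.

Conversely, suppose that the model has this form near $\omega_0$. As $q^*$ approaches $q(\cdot\,;\omega_0)$, the maximizer $\omega(q^*)$ approaches $\omega_0$. Replacing its $\alpha$ and $\kappa(\cdot)$ by their true values, while retaining its $\nu(\cdot)$, then gives a point of the model near $\omega_0$. By Lemma 1(a), this replacement does not decrease the expected log likelihood. Uniqueness of the maximizer shows that its $\alpha$-component was already $\alpha^*$.

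Finally, fix $\nu(\cdot)$ and take $\beta=\operatorname{logit}\kappa(\cdot)$. This model is regular by Theorem 3, has the stated form, and satisfies $\dim\beta=Nd$. $\square$
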